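# Balanced Voronoi Density Estimation in Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy exploration needs density and entropy estimates that work in high dimensions. Nedergaard and Cook obtain both from additively-weighted Voronoi diagrams whose $k$ clusters are equally probable. Their main theorem recovers a continuous density on a bounded set from the cluster volumes, provided the centers become dense in the support and the weights are Lipschitz in the centers with a fixed constant below one. We prove this theorem under the same hypotheses with two inequalities. The first is their radius estimate, derived directly. The second is an averaging bound that replaces their argument through extreme values, star-shaped clusters, a continuous path and the intermediate value theorem. For bounded centers, finite entropy and sufficiently large $k$, we also prove their entropy bound as an exact inequality, by a short packing argument that needs no density estimation.

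## 1 Introduction

A reinforcement learning agent that receives few rewards needs another reason to move. Maximum entropy exploration (Hazan et al., 2019) rewards it for raising the entropy of the distribution of visited states. In continuous spaces, this entropy has to be estimated.

Nedergaard and Cook (2022) estimate it from a balanced variant of k-means. Their main result, Theorem 1, identifies the density at a point as the limit of $1/k$ divided by the volume of the cluster containing that point. Their proof first constructs a point of the cluster where the density equals the estimate, and then shows that clusters shrink. Their Theorem 2 combines this limit with the geometry of cluster boundaries to give an approximate lower bound on entropy.

Here, we show that neither result requires a description of the shape of a cluster. The density estimate is the average of the density over the cluster, and an average of numbers close to $p(x)$ is close to $p(x)$ whether or not it is attained. The first half of the original proof can therefore be removed, and the second half takes one line. For the entropy bound, the weights cancel in pairs, so the balls appearing in the bound are disjoint. If the centers stay bounded and the entropy is finite, a volume count then proves the bound for large $k$. Under the hypotheses of the density theorem, the same packing also gives a limiting bound that is stronger by $\log k$.

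## 2 Related work

The closest work is Nedergaard and Cook (2022), which contains the only earlier proof of the density theorem known to us. **The radius estimate in Equation 3 below is theirs.** They obtain it inside an argument by contradiction, and we derive it in full. They credit Wong (1980) with a one-dimensional result for ordinary k-means, and Miller (2003) with the proposal to use Voronoi regions of equal probability. Adzika and Djagba (2024) study online balanced k-means experimentally.

Averaging over a shrinking set is classical: it is the elementary, continuous case of Lebesgue differentiation. Shrinking cells are also among the conditions of Lugosi and Nobel (1996) for consistency of data-dependent histograms. For unweighted diagrams with random centers, Devroye et al. (2017) bound cell diameters by covering space with cones, and Polianskii et al. (2022) prove weak convergence of a Voronoi density estimator. Those two results do not concern balanced weighted diagrams.

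Entropy estimation from nearest neighbor distances goes back to Kozachenko and Leonenko (1987). Pinchasi and Wolansky (2014) relate half nearest neighbor distances, disc packings and entropy, and theirs is the closest precedent we know for Theorem 3. Volume counting for unequal balls is standard; see Gottlieb and Kontorovich (2020). The test function argument for Theorem 3 adapts the Donsker–Varadhan proof that entropy is semicontinuous (see Dupuis and Ellis, 1997). Our proofs assume none of these results.

## 3 Background

**Voronoi diagrams.** Centers $\mu_1,\dots,\mu_k\in\mathbb R^d$ and weights $w_1,\dots,w_k\in\mathbb R$ cover a set $\mathcal X\subset\mathbb R^d$ by the clusters

$$
c_i=\{y\in\mathcal X:\ \|y-\mu_i\|-w_i\le\|y-\mu_j\|-w_j\ \text{ for all } j\}.\tag{1}
$$

These clusters form an additively-weighted Voronoi diagram of $\mathcal X$.

**Covering radius.** We write $\delta_k=\sup_{y\in\mathcal X}\min_j\|y-\mu_j\|$. Nedergaard and Cook call the centers of a sequence of diagrams dense in $\mathcal X$ precisely when $\delta_k\to0$.

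**Entropy.** A density $p$ has differential entropy $H(p)=-\int p\log p$. We use natural logarithms, with $\log0=-\infty$ and $0\log 0=0$. On a bounded set, $H(p)$ is well defined in $[-\infty,\infty)$ because $-t\log t\le 1/e$. It is finite if $p$ is also bounded.

## 4 Approach

We state the density theorem and then the entropy bounds. The appendix contains all proofs.

**Preliminaries.** Throughout, $m$ is Lebesgue measure, $\mathcal S\subset\mathbb R^d$ is bounded and measurable, and $P$ is a probability measure with a continuous density $p$ on $\mathcal S$. The support $\mathcal X$ is the closure in $\mathcal S$ of $\{p>0\}$. Clusters are subsets of $\mathcal X$, as in the proofs of Nedergaard and Cook. Appendix A.4 treats the alternative convention in which they extend over $\mathcal S$.

### 4.1 Density estimation by averaging

**Definition 1** (Nedergaard and Cook). The diagram in Equation 1 is *balanced* if $P(c_i)=1/k$ for every $i$.

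Each cluster of a balanced diagram is nonempty and satisfies $0<m(c_i)<\infty$.

**Theorem 1** (Nedergaard and Cook). For each $k$, let $V_k$ be a balanced Voronoi diagram with $k$ clusters. Assume that $\delta_k\to0$, and that a single $\eta\in(0,1)$ satisfies $|w_i-w_j|\le\eta\|\mu_i-\mu_j\|$ for all $i,j$ in every $V_k$. If $x\in\mathcal X$ and $c^k$ is any cluster of $V_k$ containing $x$, then

$$
\lim_{k\to\infty}\frac1{k\,m(c^k)}=p(x).
$$

(See Appendix A.1.) The proof also bounds the error. Put

$$
\rho_k=\frac{1+\eta}{1-\eta}\,\delta_k .
$$

The error is at most the supremum of $|p(y)-p(x)|$ over points $y\in\mathcal X$ within distance $2\rho_k$ of $x$. For an $L$-Lipschitz density, it is therefore at most $2L\rho_k$, uniformly in $x$.

### 4.2 Entropy lower bound by packing

For a balanced diagram with $k\ge2$, define

$$
r_i=\tfrac12\min_{j\ne i}\big(\|\mu_i-\mu_j\|+w_i-w_j\big).
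$$

We have $r_i\ge0$, since any $y\in c_i$ gives $w_j-w_i\le\|y-\mu_j\|-\|y-\mu_i\|\le\|\mu_i-\mu_j\|$. Let $B_i\subset\mathbb R^d$ be the open ball of radius $r_i$ about $\mu_i$, and let $v_d=\pi^{d/2}/\Gamma(\frac d2+1)$ be the volume of the unit ball. Set

$$
\Lambda_k=\frac1k\sum_{i=1}^k\log m(B_i)
=\frac dk\sum_{i=1}^k\log\min_{j\ne i}\big(\|\mu_i-\mu_j\|+w_i-w_j\big)+\log v_d-d\log2.\tag{2}
$$

The entropy bound of Nedergaard and Cook is $H(p)\gtrapprox\Lambda_k$ for large $k$, with $-d$ written for the last term. The two constants agree in base 2, and with natural logarithms ours gives the stronger bound.

**Theorem 2.** Consider a balanced Voronoi diagram with $k\ge2$ centers at mutual distances at most $D$. If $H(p)$ is finite and $k\ge v_d(2D)^de^{-H(p)}$, then

$$
H(p)\ge\Lambda_k .
$$

(See Appendix A.2.) The original statement does not mention a bound on the centers, but Section 5 shows that some restriction is needed. The original proof invokes Theorem 1, whose hypotheses supply one: every center is within $\rho_k$ of the bounded set $\mathcal X$.

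The proof shows that $\Lambda_k\to-\infty$ whenever $D$ stays bounded. The reason is that the original derivation discards a term $\log k$. That term can be kept, and the resulting statement also covers $H(p)=-\infty$.

**Theorem 3.** Under the hypotheses of Theorem 1,

$$
H(p)\ge\limsup_{k\to\infty}\,(\Lambda_k+\log k).
$$

(See Appendix A.3.) This strengthening is not used in proving Theorems 1 and 2.

## 5 Examples

**Equality.** Take $p=1$ on $[0,1]$, zero weights and $\mu_i=(i-\frac12)/k$. Then $m(B_i)=1/k$, so $\Lambda_k+\log k=0=H(p)$. Thus equality can hold in Theorem 3.

**Unbounded centers.** Take the uniform density on the unit disc, zero weights, and $k$ equally spaced centers on a concentric circle of radius $R$. The clusters are congruent sectors, so the diagram is balanced. Here $r_i=R\sin(\pi/k)$, and $\Lambda_k$ exceeds $H(p)$ for large $R$. Balance alone therefore gives no entropy bound of this form.

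**Clusters beyond the support.** In the first example, enlarge $\mathcal S$ to $[0,1]\cup[2,3]$ with $p=0$ on $[2,3]$. If clusters extended over $\mathcal S$, the estimate at $x=1$ would be $1/(k+1)$, although $p(1)=1$. Under that convention, Theorem 1 is false for general $\mathcal S$. It remains true when $\mathcal S$ is convex or $x$ is interior to $\mathcal S$ (Appendix A.4).

## 6 Discussion and conclusion

The original proof of Theorem 1 selects a minimizer and a maximizer of $p$ on the closure of a cluster. It uses star-shapedness to join them by a path through the center, and applies the intermediate value theorem along that path. All of these steps are replaced by Equation 4. The simplification comes from removing steps, and it introduces no new geometric estimate.

The shorter proof also applies more widely. A cluster of a non-convex support need not be star-shaped, so the original path can leave the domain of $p$. Our proof uses only the triangle inequality and monotonicity of the integral. It holds word for word in any metric space with a Borel measure $m$ such that $m(\mathcal X)<\infty$, and it needs continuity of $p$ only at $x$.

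The original proof of the entropy bound substitutes the density estimate inside an integral. It then places each $B_i$ inside its cluster by comparing the curvatures of spheres and hyperbolic boundaries. Our proofs use only that the balls are disjoint, which remains true when they protrude from the support.

All the results concern exactly balanced diagrams. We make no claim that online k-means produces such diagrams.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

**Theorem 1.** Let $V_k$ be balanced, with $\delta_k\to0$ and $|w_i-w_j|\le\eta\|\mu_i-\mu_j\|$ for a fixed $\eta\in(0,1)$. If $c^k$ is a cluster of $V_k$ containing $x\in\mathcal X$, then $1/(k\,m(c^k))\to p(x)$.

*Proof.* Let $y\in c_i$, and let $\mu_j$ be a center nearest to $y$. Then

$$
\|y-\mu_i\|-\|y-\mu_j\|\le w_i-w_j\le\eta\|\mu_i-\mu_j\|\le\eta\big(\|y-\mu_i\|+\|y-\mu_j\|\big),\tag{3}
$$

so $\|y-\mu_i\|\le\frac{1+\eta}{1-\eta}\delta_k=\rho_k$. Hence all of $c^k$ lies within $2\rho_k$ of $x$. Since $\int_{c^k}p\,\mathrm dm=1/k$,

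$$
\left|\frac1{k\,m(c^k)}-p(x)\right|
=\left|\frac1{m(c^k)}\int_{c^k}\big(p(y)-p(x)\big)\,\mathrm dm(y)\right|
\le\sup_{\substack{y\in\mathcal X\\ \|y-x\|\le2\rho_k}}|p(y)-p(x)|.\tag{4}
$$

The right side tends to zero because $\rho_k\to0$ and $p$ is continuous at $x$. $\square$

### A.2 Proof of Theorem 2

**Theorem 2.** If a balanced diagram has $k\ge2$ centers at mutual distances at most $D$, $H(p)$ is finite and $k\ge v_d(2D)^de^{-H(p)}$, then $H(p)\ge\Lambda_k$.

*Proof.* For $i\ne j$, the weights cancel:

$$
r_i+r_j\le\tfrac12\big(\|\mu_i-\mu_j\|+w_i-w_j\big)+\tfrac12\big(\|\mu_i-\mu_j\|+w_j-w_i\big)=\|\mu_i-\mu_j\|.\tag{5}
$$

The balls $B_i$ are therefore disjoint and have radii at most $D$. They all lie in the ball of radius $2D$ about $\mu_1$. By concavity of the logarithm,

$$
\Lambda_k\le\log\Big(\frac1k\sum_{i=1}^k m(B_i)\Big)\le\log\frac{v_d(2D)^d}{k}\le H(p).\qquad\square
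$$

### A.3 Proof of Theorem 3

**Theorem 3.** Under the hypotheses of Theorem 1, $\limsup_k(\Lambda_k+\log k)\le H(p)$.

*Proof.* By Equation 3, every center is within $\rho_k$ of $\mathcal X$. By Equation 5, the balls of each diagram are disjoint, and one closed ball $K$ contains $\mathcal S$ together with the centers and balls of all the diagrams. Extend $p$ by zero to $K$. We may ignore any $k$ for which some $r_i=0$, since then $\Lambda_k=-\infty$.

At most $m(K)\sqrt k$ of the balls have volume greater than $k^{-1/2}$. Shrinking these concentrically to volume $k^{-1/2}$ changes $\frac1k\sum_i\log m(B_i)$ by $O(k^{-1/2}\log k)$. We may thus assume that the largest radius tends to zero.

Let $f$ be continuous on $K$. Apply $\log t\le t-1$ to $t=k\,m(B_i)e^{f(\mu_i)}$ and average over $i$:

$$
\Lambda_k+\log k\le\sum_{i=1}^k m(B_i)e^{f(\mu_i)}-1-\frac1k\sum_{i=1}^kf(\mu_i).
$$

The first sum is at most $\int_Ke^f\,\mathrm dm+o(1)$, by disjointness and uniform continuity of $e^f$. The clusters cover $\mathcal X$ and their probabilities sum to one, so their overlaps are $P$-null. Since $c_i$ lies within $\rho_k$ of $\mu_i$, uniform continuity of $f$ gives

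$$
\frac1k\sum_{i=1}^kf(\mu_i)=\sum_{i=1}^k\int_{c_i}f(\mu_i)\,\mathrm dP\longrightarrow\int f\,\mathrm dP .
$$

Therefore

$$
\limsup_{k\to\infty}\,(\Lambda_k+\log k)\le\int_Ke^f\,\mathrm dm-1-\int f\,\mathrm dP.\tag{6}
$$

Every bounded measurable function on $K$ is an $m$-almost everywhere limit of uniformly bounded continuous functions. Since $P\ll m$, dominated convergence extends Equation 6 to all bounded measurable $f$.

Take $f_n=\max(-n,\min(n,\log p))$. Then $e^{f_n}\le p+e^{-n}$, so the right side of Equation 6 is at most $e^{-n}m(K)-\int f_n\,\mathrm dP$. This tends to $H(p)$ as $n\to\infty$, by monotone convergence applied separately to the positive and negative parts of $f_n$. The subtraction is legitimate because the negative part of $\log p$ has $P$-integral at most $m(K)/e$. $\square$

### A.4 Clusters extended over the state space

**Remark.** Define $\tilde c_i\supseteq c_i$ by Equation 1 with $\mathcal S$ in place of $\mathcal X$. If $\mathcal S$ is convex or $x$ is interior to $\mathcal S$, Theorem 1 also holds for these clusters.

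*Proof.* Let $x\in c_i$, and note that $P(\tilde c_i)=1/k$. If $p(x)=0$, then $0\le1/(k\,m(\tilde c_i))\le1/(k\,m(c_i))\to0$.

Suppose $p(x)>0$. All points of $\mathcal S$ near $x$ then lie in $\mathcal X$. As $\mathcal S$ is bounded, either assumption gives a $t\in(0,1]$, independent of $k$, such that $x+t(y-x)\in\mathcal X$ for all $y\in\mathcal S$.

For $y\in\tilde c_i$, put $z=\mu_i+t(y-\mu_i)$. Moving from $y$ to $z$ reduces the distance to $\mu_i$ by exactly $\|y-z\|$, and the distance to any other center by at most that amount. So $z$ satisfies the inequalities in Equation 1. Moreover, $z$ is at distance $(1-t)\|x-\mu_i\|\le\rho_k$ from $x+t(y-x)\in\mathcal X$, and hence within $\rho_k+\delta_k$ of some center. Equation 3 with $z$ in place of $y$ gives

$$
t\|y-\mu_i\|=\|z-\mu_i\|\le\frac{1+\eta}{1-\eta}(\rho_k+\delta_k).
$$

The diameter of $\tilde c_i$ therefore tends to zero, and averaging over $\tilde c_i$ as in Equation 4 finishes the proof. $\square$
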